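# Lower Bounds for Exact Cross Validation of Spline Functions

Claude

*Autonomous unpublished manuscript*

**Summary.** Lower bounds are proved for the exact calculation of the trace of the influence matrix of a smoothing spline, by algorithms which may use arithmetic, exponentials, logarithms and branching. Let $\omega$ be the exponent of matrix multiplication. The first bound applies to thin plate splines in even dimensions, splines of irrational order, the Gaussian kernel, and all Matérn kernels except those of half-integer smoothness on the line. For these, an algorithm which is valid on some open set of configurations of $n$ data points needs order $n^\omega$ operations to obtain the trace or the generalized cross validation. This exponent is best possible. For polynomial splines of degree $2m-1\ge3$, with variable weights and $n\ge 6m(2m+1)$ equally spaced or generic data points, the trace needs at least order $m^{\omega-2}n$ operations.

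*Subject Classifications:* AMS(MOS): 65D07, 65D10, 68Q17.

## 1. Introduction

Choosing the smoothing parameter of a spline by the generalized cross validation (GCV) of Craven and Wahba [7] requires the trace of the influence matrix. This was first obtained by dense linear algebra in order $n^3$ operations. Hutchinson and de Hoog [12] showed that order $m^2n$ operations suffice for polynomial splines of degree $2m-1$, whatever the spacing and weights. Methods of linear cost are now available for other semiseparable kernels on the line (see [1, 14]). No such exact method has been found for the thin plate splines of Duchon [8]. There one uses dense methods (see [21]), stochastic estimates of the trace [11], or fast approximate solvers such as [9].

In this article we give limits on how far the result of [12] can be extended or improved. We show that for thin plate splines in the plane, and for many other kernels, the exact trace costs as much as multiplying two $n\times n$ matrices. Dense linear algebra with fast matrix multiplication therefore has the optimal exponent. The same happens on the line as soon as the integer $m$ is replaced by an irrational number. The bound needs no unproved hypothesis, and it holds with uniform weights even if the kernel matrix is supplied free. We also show that, for the polynomial splines of [12] themselves, an algorithm using order $m^\theta n$ operations would imply $\omega\le2+\theta$.

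The closest earlier bounds are of three kinds.

- Shamos and Yuval [18] showed that the mean distance between $n$ points in the plane requires order $n^2$ square roots. Grigoriev, Singer and Yao [10] showed that exponentials and logarithms do not reduce such counts. A count of this kind cannot exceed the number of matrix elements, and it gives nothing once these are known.
- Backurs, Indyk and Schmidt [3] obtained nearly quadratic bounds for kernel regression. They assume the strong exponential time hypothesis and let the dimension grow with $n$.
- Baur and Strassen [4] showed that the determinant of a general matrix is as hard as matrix multiplication. Saha et al. [16] have used their method, with exponentials and logarithms allowed, in a study of transformers. In these reductions the matrices to be multiplied are part of the input.

The difficulty here is that the kernel matrix depends on only order $n$ parameters, so two arbitrary matrices of comparable size cannot be placed in it. We overcome this by constructing formal derivations which vary one element of the kernel matrix while leaving every data point fixed.

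## 2. Mathematical Preliminaries

Let $x_1,\dots,x_n$ be distinct points of $\mathbb R^d$, with observations $y=(y_1,\dots,y_n)^T$, positive weights $W=\operatorname{diag}(w_1,\dots,w_n)$ and smoothing parameter $p>0$. Put $D=W^2/p$. Let $K(x,x')$ be a real symmetric kernel which is analytic for $x\ne x'$, with $K(x,x)$ also analytic. We write $K$ for the matrix with elements $K_{ij}=K(x_i,x_j)$.

Let $\Pi$ be a space of polynomials of dimension $n_0\ge0$. Let $P$ be the $n\times n_0$ matrix of values of a basis of $\Pi$, assumed to have rank $n_0$. We suppose that $c^TKc>0$ whenever $c\neq0$ and $P^Tc=0$. The smoothing spline is $\sum c_jK(\cdot,x_j)$ plus the member of $\Pi$ with coefficients $b$, where (see [21])

$$
\begin{bmatrix}K+D&P\\P^T&0\end{bmatrix}\begin{bmatrix}c\\b\end{bmatrix}=\begin{bmatrix}y\\0\end{bmatrix}. \tag{2.1}
$$

Let $\Delta$ be the determinant of this system. If the columns of $G$ form a basis of the null space of $P^T$, the leading $n\times n$ block of the inverse is

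$$
M=G\,(G^T(K+D)G)^{-1}G^T. \tag{2.2}
$$

This matrix is positive semidefinite, and its null space is the range of $P$. The influence matrix $A_p$ satisfies $I-A_p=DM$, so the trace and the weighted residual are

$$
t=Tr(I-A_p)=Tr(DM),\qquad F=p^{-1}y^TMDMy. \tag{2.3}
$$

The mean square error estimate, for known variance $\sigma^2>0$, and the GCV are

$$
T_p=\frac Fn-\frac{2\sigma^2t}{n}+\sigma^2,\qquad V_p=\frac{nF}{t^2}. \tag{2.4}
$$

With $r=\|x-x'\|$, the *spline of order* $m>d/2$ has kernel $\pm r^{2m-d}\log r$ when $2m-d$ is an even integer, and $\pm r^{2m-d}$ otherwise. Here $\Pi$ consists of the polynomials of degree less than $m$. Integer values of $m$ give the polynomial splines when $d=1$ and the thin plate splines when $d\ge2$. The *Gaussian kernel* is $e^{-r^2}$. The *Matérn kernel* of smoothness $\nu>0$ is $r^\nu\mathcal K_\nu(r)$, where $\mathcal K_\nu$ is the modified Bessel function. For these last two we take $\Pi=\{0\}$.

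An *algorithm*, for a given $n$, is a finite computation tree over the complex numbers. Its *starting values* are arbitrary constants and specified analytic functions of the real inputs. Linear combinations with constant coefficients are free, as are branches on the sign of a real part. One *operation* is a product, a quotient, an exponential or a logarithm. Roots, powers and trigonometric functions thus cost a bounded number of operations. The cost $s$ is the largest number of operations on any path.

Suppose that an algorithm calculates a function exactly on a non-empty open set of inputs. A real analytic function on a ball either vanishes identically or has constant sign on a smaller ball. By shrinking the set at each branch and each logarithm, we may therefore suppose that a single path is followed and that all intermediate results are analytic. We regard these results as elements of the field $\mathcal M$ of germs of meromorphic functions at a point of the remaining set. Each exponential or logarithm links two results $u$ and $v=e^u$. For a $\mathbb C$-linear derivation $\delta$ of $\mathcal M$, we define the *defect* of that step by

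$$
\gamma(\delta)=\frac{\delta v}{v}-\delta u. \tag{2.5}
$$

It is zero when $\delta$ is a partial derivative, but need not be zero for other derivations.

The *rank* of a three-way array, or of the corresponding trilinear form, is the least number of products of three linear forms which sum to it. Linear substitutions in the three arguments do not increase the rank. The *border rank* is the least $\rho$ for which the array is a limit of arrays of rank at most $\rho$. We use the following case of a theorem of Schönhage [17] (see also [6], Chap. 15). For independent $k\times k$ matrices $X_a,Y_a,Z_a$,

$$
\text{the border rank over $\mathbb C$ of }\ \sum_{a=1}^h Tr(X_aY_aZ_a)\ \text{ is at least }\ hk^\omega. \tag{2.6}
$$

The following lemma adapts the Taylor expansion arguments of [4, 16, 20] to derivations with non-zero defect.

**Lemma 2.1.** *Let an algorithm calculate $f\in\mathcal M$ in $s$ operations, and let $\mathcal D_1,\mathcal D_2,\mathcal D_3$ be finite families of $\mathbb C$-linear derivations of $\mathcal M$. Suppose that, whenever $\delta$ and $\delta'$ belong to different families,*

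$$
\delta\delta'g=0\ \text{ for each starting value }g,\qquad \delta(\gamma(\delta'))=0\ \text{ for each defect }\gamma. \tag{2.7}
$$

*Then the array $(\delta_1\delta_2\delta_3f)$, with $\delta_a\in\mathcal D_a$, has rank at most $6s$ over $\mathcal M$.*

*Proof.* Write $g_1,g_{12},g_{123}$ for the arrays $(\delta_1g)$, $(\delta_1\delta_2g)$, $(\delta_1\delta_2\delta_3g)$, and similarly for other increasing subscripts. Juxtaposition denotes the outer product.

A product or quotient gives a relation $z=gh$, with $h\ne0$ if $g$ is the new result. Then

$$
z_{12}=g_{12}h+gh_{12}+g_1h_2+h_1g_2,
$$

and $z_{123}-g_{123}h-gh_{123}$ is a sum of six terms such as $g_{12}h_3$. For a relation $v=e^u$, condition (2.7) gives

$$
u_{12}=\frac{v_{12}}v-\frac{v_1v_2}{v^2},\qquad
u_{123}=\frac{v_{123}}v-\frac{v_{12}v_3+v_{13}v_2+v_{23}v_1}{v^2}+\frac{2v_1v_2v_3}{v^3}.
$$

The second order formulae also hold for the subscripts $13$ and $23$. Each formula can be solved for the derivative of the new result.

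For $a<b$, let $\mathcal H_{ab}$ be the span over $\mathcal M$ of the matrices $g_ah_b$, $h_ag_b$ and $v_av_b$ arising from all the operations. It is spanned by at most $2s$ matrices of rank one. The second and third order arrays of the starting values vanish. By induction, every result $g$ has $g_{ab}\in\mathcal H_{ab}$, and

$$
g_{123}\in \mathcal H_{12}\otimes\mathcal M^{\mathcal D_3}+\mathcal H_{13}\otimes\mathcal M^{\mathcal D_2}+\mathcal H_{23}\otimes\mathcal M^{\mathcal D_1}.
$$

An element of any one of these three spaces has rank at most $2s$. ∎

Such a decomposition involves finitely many germs. The array therefore has rank at most $6s$ over $\mathbb C$ at almost every real input near the chosen point.

## 3. The Main Result

Call a function *separable* if it is a finite sum $\sum a_l(x)b_l(x')$ with complex valued analytic factors. We call $K$ *transcendental* if there is no product of two disjoint open balls on which it satisfies an equation

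$$
\sum_{j=0}^e s_j(x,x')K(x,x')^j=0 \tag{3.1}
$$

with separable coefficients and $s_e\not\equiv0$. Examples are given in Sect. 4.

**Theorem 3.1.** *Let $K$ be transcendental, let $n\ge n_0+12$, and fix $W$, $p$, $\sigma^2$ and $y$. Suppose that an algorithm calculates $Tr(I-A_p)$ on a non-empty open set of configurations $(x_1,\dots,x_n)$. Then its cost satisfies*

$$
s\ \ge\ \frac16\left\lfloor\frac{n-n_0}{12}\right\rfloor^{\omega}, \tag{3.2}
$$

*even if arbitrary analytic functions of at most two data points are allowed as starting values. The same bound holds for $T_p$, for $\Delta$ and, provided that $F>0$ on the open set, for $V_p$.*

*Proof.* We first construct the derivations, and then find a matrix product in the resulting array.

(i) For a pair $\alpha=\{i,j\}$ write $K_\alpha=K_{ij}$. Let $\mathcal F_\alpha$ be the subfield of $\mathcal M$ generated by the analytic germs which do not involve $x_i$, together with those which do not involve $x_j$. It is closed under partial differentiation. It contains every function of one data point, and every function of a pair other than $\alpha$.

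The element $K_\alpha$ is transcendental over $\mathcal F_\alpha$. Otherwise, after clearing denominators, it would satisfy a polynomial equation whose coefficients are finite sums of products of the two kinds of germ. We could then fix the other $n-2$ points at real values for which the leading coefficient is not identically zero, and obtain (3.1). Since the characteristic is zero, it follows that some derivation of $\mathcal M$ vanishes on $\mathcal F_\alpha$ but not on $K_\alpha$.

(ii) Let $g^1,\dots,g^a$ be the starting values which are functions of the pair $\alpha$, and let $\gamma^1,\dots,\gamma^b$ be all the defects. To each derivation $\delta$ vanishing on $\mathcal F_\alpha$ attach the vector

$$
\lambda(\delta)=\bigl(\delta K_\alpha,\ \delta g^1,\dots,\delta g^a,\ \gamma^1(\delta),\dots,\gamma^b(\delta)\bigr).
$$

These vectors form a linear space $\mathcal S$ over $\mathcal M$.

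Let $\partial$ be the partial derivative with respect to a coordinate of a data point other than $x_i$ and $x_j$. The commutator $[\partial,\delta]$ is again a derivation vanishing on $\mathcal F_\alpha$. We claim that

$$
\partial\lambda(\delta)=\lambda([\partial,\delta]). \tag{3.3}
$$

For the first $a+1$ components this holds because $\partial K_\alpha=\partial g^l=0$. For the others we use $\partial v/v=\partial u$, as in the work of Ax [2], to obtain

$$
\partial\Bigl(\frac{\delta v}v-\delta u\Bigr)=\frac{[\partial,\delta]v}{v}+\delta\Bigl(\frac{\partial v}v\Bigr)-\partial\delta u=\frac{[\partial,\delta]v}{v}-[\partial,\delta]u.
$$

Thus $\partial\mathcal S\subseteq\mathcal S$.

Take the basis of $\mathcal S$ in reduced row echelon form, and write its first row as $\lambda(\delta_\alpha)$. By (i), the first component of this row is 1. The vector $\partial\lambda(\delta_\alpha)$ lies in $\mathcal S$ and vanishes in every pivot position, so it is zero. Hence every component of $\lambda(\delta_\alpha)$ is a meromorphic function of $x_i$ and $x_j$ alone, and so lies in $\mathcal F_\beta$ for each $\beta\ne\alpha$. Also, $\delta_\alpha$ annihilates all starting values other than $g^1,\dots,g^a$.

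It follows that (2.7) holds for $\delta_\alpha$ and $\delta_\beta$ whenever $\alpha\ne\beta$, and that

$$
\delta_\alpha K_\alpha=1,\qquad \delta_\alpha K_\beta=0\quad(\beta\neq\alpha). \tag{3.4}
$$

(iii) Put $k=\lfloor(n-n_0)/12\rfloor$, and choose disjoint sets of indices $J_1,J_2,J_3$ of sizes $2k,4k,6k$. Let $\mathcal D_1,\mathcal D_2,\mathcal D_3$ consist of the $\delta_\alpha$ for the pairs joining $J_1$ to $J_2$, $J_2$ to $J_3$, and $J_3$ to $J_1$ respectively.

Each of $t,T_p,V_p,\Delta$ is a rational function $\Phi$ of the off-diagonal elements of the symmetric matrix $K$. Its coefficients are built from functions of single data points, so they are annihilated by every $\delta_\alpha$. By (3.4), $\delta_\alpha$ acts on such functions as the formal derivative $\partial/\partial K_\alpha$. Lemma 2.1 now shows that the array

$$
\left(\frac{\partial^3\Phi}{\partial K_{\alpha_1}\partial K_{\alpha_2}\partial K_{\alpha_3}}\right),\qquad \delta_{\alpha_a}\in\mathcal D_a, \tag{3.5}
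$$

has rank at most $6s$ at almost every nearby configuration. Fix one at which, in addition, the rows of $P$ outside $J=J_1\cup J_2\cup J_3$ have rank $n_0$. Then $M$ and $N=MDM$ are both positive definite on the vectors supported in $J$.

(iv) We use the classical construction of a spherical section of an ellipsoid. Any space of dimension $2k-1$ on which $M$ and $N$ are positive definite has a subspace of dimension $k$ on which these forms are proportional. To see this, take $M$-orthonormal eigenvectors $z_l$ of $N$ relative to $M$, with eigenvalues $\kappa_1\le\dots\le\kappa_{2k-1}$. For each $l<k$ choose a vector $z$ in the span of $z_l$ and $z_{2k-l}$ with $z^TMz=1$ and $z^TNz=\kappa_k$. These vectors and $z_k$ are orthogonal in both forms, and they span the required subspace.

We can therefore choose in turn $n\times k$ matrices $U_1,U_2,U_3$, with $U_a$ supported in the rows $J_a$, such that $U=[U_1\ U_2\ U_3]$ satisfies

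$$
U^TMy=0,\qquad U^TMU=I,\qquad U^TNU=\Lambda=\operatorname{diag}(\mu_1I,\mu_2I,\mu_3I) \tag{3.6}
$$

with all $\mu_a>0$. Indeed, orthogonality to $My$ and to the earlier $MU_b$ and $NU_b$ imposes at most $1+2k(a-1)$ conditions on the columns of $U_a$. Since $|J_a|=2ka$, this leaves a space of dimension at least $2k-1$.

Now replace $K$ by $K+UEU^T$, where

$$
E=\begin{bmatrix}0&X&Z^T\\X^T&0&Y\\Z&Y^T&0\end{bmatrix}
$$

and $X,Y,Z$ are small $k\times k$ matrices. They alter the elements of $K$ belonging to $\mathcal D_1,\mathcal D_2,\mathcal D_3$ respectively. The part of $\Phi$ which is trilinear in $X,Y,Z$ is thus obtained from (3.5) by linear substitutions.

By (2.2) and (3.6), $M$ becomes $M-MU(E-E^2+E^3-\cdots)U^TM$. Hence $My$ and $F$ are unchanged, $\Delta$ becomes $\Delta\det(I+E)$, and $t$ becomes

$$
t-Tr(\Lambda E)+Tr(\Lambda E^2)-Tr(\Lambda E^3)+\cdots.
$$

Here $Tr(E)=Tr(\Lambda E)=0$, while

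$$
Tr(E^3)=6\,Tr(XYZ),\qquad Tr(\Lambda E^3)=2\mu\,Tr(XYZ),\qquad \mu=\mu_1+\mu_2+\mu_3>0.
$$

The cubic parts of $t$, $T_p$, $V_p$ and $\Delta$ are therefore $Tr(XYZ)$ multiplied by

$$
-2\mu,\qquad 4\sigma^2\mu/n,\qquad 4nF\mu/t^3,\qquad 2\Delta
$$

respectively. None of these factors is zero. So $Tr(XYZ)$ has rank at most $6s$, and (2.6) gives (3.2). ∎

*Remarks.* The exponent in (3.2) is best possible. Given the elements of $K$, Strassen's method [19] applied to the positive definite matrix in (2.2) yields all four quantities in order $n^{\omega+\eta}$ arithmetic operations, for every $\eta>0$.

The bound applies equally to calculating all the diagonal elements of $A_p$, since their sum is free. With the loss of one operation it applies to $\log|\Delta|$, which occurs in the Gaussian likelihood.

The data points may be confined to an arbitrarily small neighbourhood of a regular grid. The theorem says nothing about algorithms which are valid only on the grid itself, nor about approximate calculation.

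## 4. Particular Kernels

**Theorem 4.1.** *The following kernels are transcendental, so that Theorem 3.1 applies to them:*

(i) *the kernel of the spline of order $m>d/2$, when $2m-d$ is an even integer or is irrational;*

(ii) *the Gaussian kernel, for every $d$;*

(iii) *the Matérn kernel with $\nu-\frac12$ not an integer, for every $d$;*

(iv) *the Matérn kernel with $\nu-\frac12$ an integer, for $d\ge2$.*

*Proof.* Write $K=\phi(r)$, and suppose that (3.1) holds. Choose $(x_0,x_0')$ at which $s_e\ne0$, and a unit vector $v$. For $x'$ near $x_0'$, the germs $\tau\mapsto K(x_0+\tau v,x')$ are all algebraic over one finitely generated field, namely that generated by the restrictions of the first factors in the $s_j$. It therefore suffices to find arbitrarily many of these germs which are algebraically independent.

In the first three cases we take $v$ pointing from $x_0$ to $x_0'$, and choose the points $x'$ on the same line. The germs are then $\phi(b_j-\tau)$, where the $b_j$ are any distinct numbers near $h=\|x_0-x_0'\|$.

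In case (i), analytic continuation around $b_j$ gives infinitely many branches of the $j$th germ and leaves the others unchanged. So no germ is algebraic over the others.

For cases (ii) and (iv) we use a special case of Ax's theorem [2]: if $\rho_1,\dots,\rho_l$ are algebraic functions of $\tau$, and no non-trivial integer combination of them is constant, then the $e^{\rho_j}$ are algebraically independent over $\mathbb C(\tau)$. Case (ii) follows on taking $\rho_j=-(b_j-\tau)^2$, with the $b_j$ linearly independent over the rationals.

In case (iv), $\phi(r)$ is $e^{-r}$ times a non-zero polynomial. Take $v$ perpendicular to $x_0'-x_0$, and $x'=x_0'+b_jv$ with small distinct $b_j$. The functions $\rho_j=-\sqrt{(\tau-b_j)^2+h^2}$ have distinct branch points, so the same theorem applies.

In case (iii), $\phi$ satisfies $r\phi''+(1-2\nu)\phi'-r\phi=0$. Kolchin [13] showed that Bessel's equation has differential Galois group $SL_2(\mathbb C)$ when $\nu-\frac12$ is not an integer. The factor $r^\nu$ changes this group only by scalars. The group $\Gamma_j$ of the equation for $\phi(b_j-\tau)$ therefore contains $SL_2(\mathbb C)$.

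Consider the differential automorphisms, over $\mathbb C(\tau)$, of the field generated by the solutions of all these equations and their derivatives. Those which fix the solutions of every equation but the $j$th induce a normal subgroup of $\Gamma_j$. This subgroup contains the monodromy about $b_j$. The monodromy is not scalar, since either its eigenvalues $1$ and $e^{4\pi i\nu}$ differ, or $\nu$ is an integer and $\phi$ has a logarithmic term. The subgroup therefore contains $SL_2(\mathbb C)$. Thus the $j$th germ has infinitely many images under automorphisms which fix the others, and it is not algebraic over them. ∎

*Remarks.* The Matérn kernels omitted from the theorem, with $d=1$ and half-integer $\nu$, are semiseparable. For ordered data points their GCV can be calculated in order $n$ operations (see [1, 14]). The exponent of the exact calculation is thus determined for the whole Matérn family: it is 1 in these cases and $\omega$ in all others.

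Rational powers of $r$, which include the thin plate kernels in odd dimensions, satisfy an equation (3.1). Our method does not apply to them.

## 5. Polynomial Splines

We now return to the setting of [12], where $d=1$, $m$ is an integer and $x_1<\dots<x_n$. The spline minimizes

$$
\sum_{i=1}^n q_i(y_i-f(x_i))^2+\int(f^{(m)})^2\,dx,\qquad q_i=p/w_i^2.
$$

The data points and $p$ are fixed, so that any preliminary calculation with them is free. The inputs are the weights, and the starting values may be any analytic functions of single weights.

**Theorem 5.1.** *Let $m\ge2$ and $n\ge6m(2m+1)$. Let the data points be equally spaced, or lie outside a certain set of measure zero in $\mathbb R^n$. Then the cost of any algorithm which calculates $Tr(I-A_p)$ on a non-empty open set of weight vectors satisfies*

$$
s\ \ge\ \frac16\left\lfloor\frac{n}{6m(2m+1)}\right\rfloor\left\lfloor\frac m2\right\rfloor^{\omega}. \tag{5.1}
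$$

We first express the trace in terms of transfer matrices. Let $\mathcal P$ be the space of complex polynomials of degree less than $2m$, and let $L$ be the subspace of degree less than $m$. Let $\pi$ extract the top $m$ coefficients, so that its kernel is $L$. Put

$$
e_x(\tau)=(-1)^{m-1}\frac{(\tau-x)^{2m-1}}{(2m-1)!},\qquad E_xf=f(x)\,e_x .
$$

The pieces $f_0\in L,\ f_1,\dots,f_n$ of the spline are determined by the usual jump and end conditions (see [15]). With $f_i=f_{i-1}+c_ie_{x_i}$, these read

$$
c_i-q_if_{i-1}(x_i)=-q_iy_i\quad(i=1,\dots,n),\qquad \pi f_n=0. \tag{5.2}
$$

This is a non-singular system for $f_0$ and $c$, whose first $n$ equations are unit lower triangular in $c$. Eliminating $c$ shows that its determinant is $\pm\chi(R)$, where

$$
R=(I+q_nE_{x_n})\cdots(I+q_1E_{x_1}),\qquad \chi(R)=\det(\pi R|_L).
$$

Only the $i$th row of the matrix of (5.2) depends on $q_i$, and its derivative is the functional $-f_{i-1}(x_i)$. Take $y$ to be the $i$th unit vector. Jacobi's formula for the derivative of a determinant then gives $(A_p)_{ii}=q_i\,\partial\log\chi(R)/\partial q_i$. Introduce a symbol $\varepsilon$ with $\varepsilon^2=0$, and let $\hat R$ be $R$ with each $q_i$ replaced by $(1+\varepsilon)q_i$. Summing over $i$, we find that

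$$
Tr(A_p)\ \text{ is the coefficient of $\varepsilon$ in }\ \log\chi(\hat R). \tag{5.3}
$$

The form

$$
\langle f,g\rangle=\sum_{a=0}^{2m-1}(-1)^af^{(a)}(\tau)\,g^{(2m-1-a)}(\tau)
$$

on $\mathcal P$ is independent of $\tau$, skew and non-degenerate, and it vanishes on $L\times L$. Since $\langle f,e_x\rangle=(-1)^{m-1}f(x)$, each $E_x$ belongs to the symplectic Lie algebra $\mathfrak{sp}$ of this form. Also $E_x^2=0$.

Let $\Gamma$ be the group of symplectic matrices with elements in $\mathbb C[\varepsilon]$. It is a complex algebraic group of dimension $\ell=2m(2m+1)$, with Lie algebra $\mathfrak g=\mathfrak{sp}+\varepsilon\,\mathfrak{sp}$. The factors of $\hat R$ lie in its subgroups

$$
\Gamma(x)=\{I+(1+\varepsilon)qE_x: q\in\mathbb C\}.
$$

**Lemma 5.2.** *Let $x_1,\dots,x_\ell$ be equally spaced, or lie outside a certain proper algebraic subset of $\mathbb R^\ell$. Then the multiplication map $\Gamma(x_\ell)\times\dots\times\Gamma(x_1)\to\Gamma$ has differential of rank $\ell$ for all $(q_1,\dots,q_\ell)$ outside a proper algebraic subset.*

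*Proof.* For $x\ne z$ we have $e_z(x)=-e_x(z)\ne0$, and

$$
[E_x,E_z]f=e_z(x)\bigl(f(z)e_x+f(x)e_z\bigr),\qquad [E_x,[E_x,E_z]]=2e_z(x)^2E_x. \tag{5.4}
$$

Take $2m$ distinct points. Their polynomials $e_x$ form a basis of $\mathcal P$, and their evaluations form a basis of its dual. By the first formula, the corresponding $E_x$ and their commutators give $m(2m+1)$ independent elements, which span $\mathfrak{sp}$. By the second, the Lie algebra generated by the $(1+\varepsilon)E_x$ contains $(1+3\varepsilon)E_x$, and hence both $E_x$ and $\varepsilon E_x$. It is therefore all of $\mathfrak g$.

We now use the standard dimension argument for products of subgroups (see [5], §2). Let $S_0=\{I\}$, and let $S_j$ be the Zariski closure of $\Gamma(x_j)\cdots\Gamma(x_1)$. These varieties are irreducible and increasing. So either $\dim S_j=\dim S_{j-1}+1$, or else $S_j=S_{j-1}$ and $\Gamma(x_j)$ preserves $S_{j-1}$ under left multiplication.

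For $j\le\ell$, fewer than $2m$ of the groups $\Gamma(x)$ can preserve $S_{j-1}$. Otherwise its stabilizer would have Lie algebra $\mathfrak g$, and hence dimension $\ell$. But the stabilizer is contained in $S_{j-1}$, since $I\in S_{j-1}$, and $\dim S_{j-1}<\ell$.

We can therefore choose the points in turn so that $\dim S_\ell=\ell$. Some minor of order $\ell$ of the differential is then a non-zero polynomial in the $x_i$ and $q_i$. This proves the lemma for generic points.

For equally spaced points, continue the progression indefinitely, and let $\Theta$ be the translation of $\mathcal P$ which conjugates each $\Gamma(x_i)$ to $\Gamma(x_{i+1})$. Then $S_{j+1}$ is the closure of $\Theta S_j\Theta^{-1}\Gamma(x_1)$. Hence $S_j=S_{j-1}$ would imply $S_{j+1}=S_j$, and so on, and infinitely many $\Gamma(x_i)$ would preserve $S_{j-1}$. This is impossible for $j\le\ell$, so again $\dim S_\ell=\ell$. ∎

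*Proof of Theorem 5.1.* Put $h=\lfloor n/(3\ell)\rfloor$. Divide the first $3h\ell$ indices into consecutive blocks of length $\ell$, in the order

$$
J_1^1,\ J_2^1,\ J_3^1,\ J_1^2,\ J_2^2,\ J_3^2,\ \dots,\ J_3^h.
$$

For $j=1,2,3$, let $\mathcal D_j$ consist of the $\partial/\partial q_i$ with $i$ in one of the blocks $J_j^a$. Condition (2.7) holds, so the corresponding array of third derivatives of $Tr(A_p)$ has rank at most $6s$ at almost every nearby weight vector.

Fix such a vector at which the conclusion of Lemma 5.2 holds for every block. A complex direction of variation of the $q_i$ in one block gives an element $\xi=\hat R^{-1}\,d\hat R$ of $\mathfrak g$. For each block this correspondence is a linear isomorphism onto $\mathfrak g$. For directions in three different blocks, the terms of the perturbed $\hat R$ which are at most linear in each direction are given by

$$
\hat R\,(I+\xi''')(I+\xi'')(I+\xi'), \tag{5.5}
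$$

where $\xi'$ belongs to the earliest block and $\xi'''$ to the latest.

Since $\chi(R)\ne0$, we have $\mathcal P=L\oplus R^{-1}L$. The form vanishes on each summand, so we may choose dual bases in them. Since $\pi R$ annihilates the second summand, any matrix $g$ with leading block $g_{11}$ in these bases satisfies

$$
\chi(Rg)=\chi(R)\det g_{11}.
$$

In the blocks $J_1^a$, $J_2^b$ and $J_3^c$ respectively, choose the directions which give

$$
\varepsilon\begin{bmatrix}0&0\\Z_a&0\end{bmatrix},\qquad
\begin{bmatrix}-Y_b^T&0\\0&Y_b\end{bmatrix},\qquad
\begin{bmatrix}0&X_c\\0&0\end{bmatrix}, \tag{5.6}
$$

where the matrices are $m\times m$, with $X_c$ and $Z_a$ symmetric. These are elements of $\mathfrak g$.

Every term involving $Z_a$ already carries the factor $\varepsilon$, so in such terms $\hat R$ may be replaced by $R$. By (5.3), the mixed third derivative of $Tr(A_p)$ is therefore the trilinear part of $\log\det g_{11}$. Here $g$ is the product of the three factors in (5.5), with $\varepsilon$ omitted. There are three cases.

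- If $J_2^b$ is the earliest or the latest of the three blocks, then $g_{11}$ is the product of $I-Y_b^T$ and a matrix not involving $Y_b$. The trilinear part is zero.
- If the order is $J_3^c,J_2^b,J_1^a$, then $g_{11}=I-Y_b^T$, and it is again zero.
- The remaining order occurs exactly when $a\le b\le c$. Then $g_{11}=I-Y_b^T+X_c(I+Y_b)Z_a$, and the trilinear part is
$$
Tr(X_cY_bZ_a)+Tr(Y_b^TX_cZ_a)=2\,Tr(X_cY_bZ_a).
$$

Hence $\sum_{a\le b\le c}Tr(X_cY_bZ_a)$ has rank at most $6s$. Multiply $X_c$ by $\eta^c$ and $Z_a$ by $\eta^{-a}$, and let $\eta\to0$. Only the terms with $a=b=c$ remain, so $\sum_aTr(X_aY_aZ_a)$ has border rank at most $6s$.

Finally let $k=\lfloor m/2\rfloor$, and substitute

$$
X_a=\begin{bmatrix}0&X\\X^T&0\end{bmatrix},\qquad Y_a=\begin{bmatrix}0&0\\0&Y\end{bmatrix},\qquad Z_a=\begin{bmatrix}0&Z^T\\Z&0\end{bmatrix},
$$

with independent $k\times k$ matrices $X,Y,Z$ for each $a$, adding a zero row and column if $m$ is odd. Each summand becomes $Tr(XYZ)$, and (2.6) gives $6s\ge hk^\omega$. ∎

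*Remarks.* Letting first $n$ and then $m$ tend to infinity in (5.1) shows that an algorithm using order $m^\theta n$ operations would imply $\omega\le2+\theta$. This remains so if any further cost depending only on $m$ is allowed. In particular, the factor $m^2$ in [12] cannot be replaced by a power of $\log m$ unless $\omega=2$.

Unlike (3.2), the bound (5.1) is not claimed to be sharp, and it is only of order $n$ if $\omega=2$. We have not determined the best exponent of $m$.
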